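# The Number of Factors in Warga's Derivate Containers

Claude

*Autonomous unpublished manuscript*

Warga's necessary conditions for Lipschitz-continuous control problems can be sharpened by writing each function as a composition and replacing its derivative by a product of interval matrices, one for each factor. We bound what can be achieved with $l$ factors. Let $K$ be Clarke's generalized Jacobian. If the span of $K-K$ contains no matrix of rank one, then every such product has an element at distance at least $c\,\operatorname{diam}K/(1+\log l)$ from $K$, whatever the factors and the intermediate dimensions. A matching upper bound holds, in all dimensions, for maps whose derivative varies slowly near an isolated singular point. For real-valued functions the distance can always be made to decay as a power of $l$. Finally, we construct control problems $P_\delta$ in $\mathbb R^3$ with a nonoptimal trajectory that is excluded by generalized Jacobians, while the least number of factors that excludes it grows exponentially in $1/\delta$.

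## 1. INTRODUCTION

We consider the problem of minimizing $h^0(y(t_1))$ subject to
$$\dot y(t)=f(t,y(t),u(t)),\quad u(t)\in U,\quad y(t_0)\in A_0,\quad h^1(y(t_1))\in A_1,\quad a(t,y(t))\le 0,$$
with data that are Lipschitz-continuous in the state. In [13, Theorem 2.2] Warga gave necessary conditions in which every partial derivative is replaced by an interval of difference quotients. This discards all relations between the entries of a Jacobian matrix. To recover some of them, [13, Theorem 2.3], which continues [12], allows each function to be written as a composition and uses the product of the interval matrices of the factors. This product is called a derivate container. The factors are arbitrary Lipschitz-continuous maps, and neither their number nor their dimensions are restricted. We ask how far this freedom improves the conditions.

Our standard of comparison is Clarke's generalized Jacobian [2]. It lies in the convex hull of every container, and the adjoint inclusion of [13] involves the convex hull. It is therefore the smallest set that the inclusion could use. Warga later enlarged the class of containers so as to include the generalized Jacobian [14]. Our results concern the containers of [12, 13], which are those produced by the chain rule.

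The main estimate says that a product $\mathcal R$ of $l$ interval matrices which lies within $\epsilon$ of a subspace without rank-one matrices satisfies
$$\operatorname{diam}\mathcal R\le C\epsilon\,(1+\log l).$$
We show that the logarithm is sharp for every nonzero subspace of this kind. It follows that, for some maps, accuracy $\epsilon$ is attainable but requires $\exp(c/\epsilon)$ factors. We do not determine whether every vector-valued Lipschitz-continuous map has containers arbitrarily close to its generalized Jacobian.

Similar products now occur in automatic differentiation [1] and in bounds for the Jacobians of neural networks [10]. The closest results known to us are those of Mirman, Baader, and Vechev [6], on the limits of interval enclosures of the values of a network, and of Murari, Furuya, and Schönlieb [8], on approximation by networks with nonexpansive layers. They concern values and Lipschitz constants. We know of no earlier bound on the number of factors needed to enclose a generalized Jacobian.

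The lower bound combines a truncation of the factors with a singular integral estimate. The logarithm in that estimate reflects the classical failure of Korn-type inequalities in $L^\infty$ and $L^1$ [3, 4, 9]. The upper bound borrows two ideas from linear systems theory: quadratic storage functions [15], and the simultaneous diagonalization of two forms, as in balanced realizations [7]. The scalar case uses McShane's extension formula [5].

Section 2 contains the statements and Section 3 the proofs.

## 2. BOUNDS ON THE NUMBER OF FACTORS

**2.1. Definitions.** Vectors carry the Euclidean norm and matrices the operator norm. For compact sets we write $e(A,K)=\max_{M\in A}d(M,K)$.

A *box* is a set of matrices whose entries range independently over compact intervals, which may be points. More generally, a *row product* is a set of matrices whose rows range independently over nonempty compact convex sets. An *$l$-product* is a set
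$$B_1\cdots B_l=\{M_1\cdots M_l\mid M_i\in B_i\},$$
where the $B_i$ are boxes of arbitrary compatible sizes.

Let $V\subset\mathbb R^n$ be open, $\phi:V\to\mathbb R^m$ Lipschitz-continuous, and $v\in V$. The generalized Jacobian $\partial\phi(v)$ is the convex hull of the limits of $D\phi(x)$ as $x\to v$. The box $\Delta^\epsilon\phi(v)$ of [13] is spanned by the coordinate difference quotients of $\phi$ with centers within $\epsilon$ of $v$ and steps at most $\epsilon$. As $\epsilon\downarrow0$ it decreases to a box $\Delta\phi(v)$, whose intervals run from the essential lower limit to the essential upper limit at $v$ of the partial derivatives. This is the smallest box containing $\partial\phi(v)$.

Given a *representation* $\phi=\phi_1\circ\cdots\circ\phi_l$ by Lipschitz-continuous maps, as in [13], let $w_l=v$ and $w_{i-1}=\phi_i(w_i)$, and set
$$\Lambda^\epsilon\phi(v)=\Delta^\epsilon\phi_1(w_1)\cdots\Delta^\epsilon\phi_l(w_l),\qquad \Lambda\phi(v)=\bigcap_{\epsilon>0}\Lambda^\epsilon\phi(v).$$
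By compactness, the *container* $\Lambda\phi(v)$ is the $l$-product of the boxes $\Delta\phi_i(w_i)$. We define
$$E_l(\phi,v)=\inf e(\Lambda\phi(v),\partial\phi(v)),$$
the infimum being over all representations with $l$ factors.

A linear space of matrices is *elliptic* if it contains no matrix of rank one. Examples are the skew-symmetric matrices and, for $n\ge2$, the multiples of the identity.

We call $\phi$ *slowly varying* at $v$ if it is $C^1$ in a punctured neighborhood of $v$ and
$$D\phi(v+x)-D\phi(v+x')\to0\quad\text{as }x,x'\to0\text{ with }\tfrac12\le|x|/|x'|\le2 .$$
Every nonempty compact convex set $K$ of matrices is the generalized Jacobian of such a map. Indeed, take $\phi(x)=A(\log|x|)x$, where $A:\mathbb R\to K$ is $C^1$, $A'$ is bounded and tends to $0$ at $-\infty$, and $A$ clusters there at every point of $K$.

Our first two theorems concern sets of $m\times n$ matrices.

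**THEOREM 2.2.** *Let $\mathcal S$ be elliptic and let $\Pi$ be the orthogonal projection onto $\mathcal S^\perp$. There is a constant $C$, depending only on $\mathcal S$, such that every product $\mathcal R$ of $l$ row products, and in particular every $l$-product, satisfies*
$$\operatorname{diam}\mathcal R\le C(1+\log l)\operatorname{diam}\Pi\mathcal R .$$

**THEOREM 2.3.** *There is a constant $C=C(m,n)$ such that, for every nonempty compact convex set $K$ and every $l\ge1$, some $l$-product is within Hausdorff distance $C\operatorname{diam}K/(1+\log l)$ of $K$.*

Taking for $K$ a segment in $\mathcal S$, we see that the logarithm in Theorem 2.2 is of the right order whenever $\mathcal S\ne\{0\}$. Ellipticity cannot be dropped, because a segment $[0,1]ab^T$ is a 3-product.

**THEOREM 2.4.** *Let $\phi:V\to\mathbb R^m$ be Lipschitz-continuous, $K=\partial\phi(v)$, $d=\operatorname{diam}K$, and $l\ge1$.*

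(1) *If $\mathcal S=\operatorname{span}(K-K)$ is elliptic, then $E_l(\phi,v)\ge c\,d/(1+\log l)$, where $c=c(\mathcal S)>0$.*

(2) *If $\phi$ is slowly varying at $v$, then $E_l(\phi,v)\le C(m,n)\,d/(1+\log l)$.*

(3) *If $m=1$, then $E_l(\phi,v)\le C(n)\,d\,l^{-1/(n+2)}$.*

The last theorem shows that the loss in (1) affects the necessary conditions themselves. Let $J$ be the $3\times3$ matrix with $Je_1=e_2$, $Je_2=-e_1$, $Je_3=0$. For $0<\delta\le\frac12$, put $k_\pm=(1\pm\delta,0,1)^T$. The problem $P_\delta$ has time interval $[0,10]$, $V=\{y\in\mathbb R^3\mid|y|<3\}$, $U=[-1,1]$, and
$$f(t,y,u)=\begin{cases}\sin\big(\log\log(e+1/|y|)\big)\,Jy&(t<9),\\ u\,e_2&(t\ge9),\end{cases}$$
$$h^0(y)=y^2,\qquad h^1(y)=\big(k_+\cdot y+\max(y^2,0),\ \ k_-\cdot y+\min(y^2,0)\big),$$
$$A_0=\{y\mid |y|\le1,\ y^1+y^3=0\},\qquad A_1=(-\infty,0]^2,\qquad a\equiv-1 .$$
Here superscripts on $y$ denote coordinates, and $f(t,0,u)=0$ for $t<9$. The assumptions of [13] hold with constants independent of $\delta$.

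For the admissible trajectory $\bar y\equiv0$, the conditions of [13, Theorem 2.3] read as follows. There exist $\lambda_0\ge0$ and $\lambda\in[0,\infty)^2$, not both zero, $H^i\in\Lambda h^i(0)$, and a Lipschitz-continuous $Z$ with $Z(10)=I$, such that $k(t)^T=(\lambda_0H^0+\lambda^TH^1)Z(t)$ satisfies
$$k(0)\in\mathbb R(1,0,1)^T,\qquad (0,\dot Z(t))\in\operatorname{co}\bigcap_{\epsilon>0}K_\epsilon(t)\quad\text{a.e.}\tag{W}$$
The set $K_\epsilon(t)$ is the closure of the set of pairs $(f(t,0,u),-Z(t)M)$ in which $u$ minimizes $k(t)\cdot f(t,0,\cdot)$ and $M\in\Lambda^\epsilon f(t,0,u)$. We say that a choice of representations *excludes* $\bar y$ if no such multipliers exist. As in [13], the factors of $f$ may depend measurably on $t$ and continuously on $u$.

**THEOREM 2.5.** *There are absolute constants $c,C>0$ such that the following hold for $P_\delta$.*

(1) *The trajectory $\bar y$ is not optimal, and it is excluded if the containers are replaced by generalized Jacobians.*

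(2) *In every choice of representations that excludes $\bar y$, the function $f$ has at least $\exp(c/\delta-1)$ factors.*

(3) *Some choice of representations, each with at most $\exp(C/\delta)$ factors, excludes $\bar y$.*

## 3. PROOFS

**3.1. Notation.** We write $\oplus$ for block-diagonal sums. A single matrix is a box, identity factors can always be inserted, and a block-diagonal sum of $l$-products is an $l$-product.

We say that $B_1\cdots B_l$ *carries* a matrix-valued function $A$ if $A=X_1\cdots X_l$ for continuous functions $X_i$ with values in $B_i$. For a real positive definite $S$, a matrix $G$ is an *$S$-contraction* if $(Gx)^TS(Gx)\le x^TSx$ for all $x$. The letter $C$ denotes constants that may change from line to line.

**LEMMA 3.2.** *For every representation of $\phi$, we have $\partial\phi(v)\subset\operatorname{co}\Lambda\phi(v)$. If $\lambda\cdot\phi$ has a constant derivative $p$ on an open set whose closure contains $v$, then $p\in\lambda^T\Lambda\phi(v)$.*

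*Proof.* Fix $\epsilon>0$ and mollify each factor, as in [13]. On a neighborhood $W$ of $v$ this gives $C^1$ maps $\phi^j\to\phi$ uniformly, with $D\phi^j\in\Lambda^\epsilon\phi(v)$. For $x\in W$ and a mollifier $\rho$ of small radius,
$$D(\phi*\rho)(x)=\lim_j(D\phi^j*\rho)(x)\in\operatorname{co}\Lambda^\epsilon\phi(v).$$
Shrinking $\rho$, we get the same inclusion for $D\phi(x)$ wherever it exists.

For the second assertion, take a closed ball in $W$, with center $x_0$, on which $D(\lambda\cdot\phi)=p$. The minimizers $x_j$ of $\lambda\cdot(\phi^j-\phi)(x)+|x-x_0|^2$ on this ball tend to $x_0$. Hence $\lambda^TD\phi^j(x_j)\to p$, and $p\in\lambda^T\Lambda^\epsilon\phi(v)$. Both assertions follow as $\epsilon\to0$. Q.E.D.

**3.3. Proof of Theorem 2.2.** *Step 1.* Let $\mathcal R=B_1\cdots B_l$ and $w=\operatorname{diam}\Pi\mathcal R$. Fix $X=X_1\cdots X_l$ and $Y=Y_1\cdots Y_l$ with $X_j,Y_j\in B_j$. Let $r_{ja}$ be row $a$ of $X_j-Y_j$, let $v_{ja}$ be column $a$ of $Y_1\cdots Y_{j-1}$, and put $p_{ja}=r_{ja}X_{j+1}\cdots X_l$.

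Fix $j$ and a set $A$ of row indices. In the element $Y_1\cdots Y_jX_{j+1}\cdots X_l$ of $\mathcal R$, replace the rows of $Y_j$ indexed by $A$ with those of $X_j$. The result is again in $\mathcal R$, and the change is $\sum_{a\in A}v_{ja}p_{ja}$. Thus
$$\Big\|\sum_{a\in A}\Pi(v_{ja}p_{ja})\Big\|\le w .$$
Choosing $A$ according to the sign of each of the $mn$ entries in turn gives $\sum_a\|\Pi(v_{ja}p_{ja})\|\le2mnw$. By ellipticity and compactness, $\|\Pi(vp)\|\ge c|v||p|$ for all columns $v$ and rows $p$. Hence
$$\sum_a|v_{ja}|\,|p_{ja}|\le Cw\qquad(j=1,\dots,l).\tag{1}$$

*Step 2.* Fix a $C^1$ function $\sigma$ with $\sigma(t)=t$ on $[-1,1]$, $0\le\sigma'\le1$, and $|\sigma|\le2$. Set
$$\psi_j(z)=Y_jz+\sum_{a:\,p_{ja}\ne0}|p_{ja}|\,\sigma\big(r_{ja}z/|p_{ja}|\big)\,e_a,\qquad \psi=\psi_1\circ\cdots\circ\psi_l .$$
Each row of $D\psi_j$ lies between the corresponding rows of $X_j$ and $Y_j$. Therefore $D\psi\in\mathcal R$ everywhere.

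If $|x|\le1$ and $z=X_{j+1}\cdots X_lx$, then $r_{ja}z=p_{ja}x$, so that $\psi_j(z)=X_jz$. Thus $\psi(x)=Xx$ on the unit ball. For arbitrary $x$, the difference $\psi(x)-Yx$ is the sum over $j$ and $a$ of the vectors $|p_{ja}|v_{ja}$, each multiplied by a value of $\sigma$. By (1),
$$|\psi(x)-Yx|\le Clw\qquad(x\in\mathbb R^n).\tag{2}$$

*Step 3.* Let $\chi$ be a fixed smooth function equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Put
$$g(x)=\chi(x/l)(\psi(x)-Yx),\qquad F=\Pi Dg .$$
By (2) and the inclusion $D\psi\in\mathcal R$, we have $\|F\|\le Cw$. Moreover, $F$ vanishes for $|x|\ge2l$ and is constant on the unit ball, where $Dg=X-Y$.

For $\xi\ne0$, the map $L_\xi a=\Pi(a\xi^T)$ is injective. Hence $\widehat{Dg}(\xi)=\mu(\xi)\hat F(\xi)$, where
$$\mu(\xi)N=\big((L_\xi^TL_\xi)^{-1}L_\xi^TN\big)\xi^T .$$
The multiplier $\mu$ is smooth for $\xi\neq0$ and homogeneous of degree zero. By [11, Chapter III, Theorem 6], such a multiplier acts as a constant $\mu_0$ plus a principal value convolution with $\Omega(y)|y|^{-n}$, where $\Omega$ is homogeneous of degree zero, smooth on the unit sphere, and has mean zero there. For $|x|<\frac12$ the part $|y|<\frac12$ of the convolution vanishes, since $F$ is constant on the unit ball. Thus, for almost all such $x$,
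$$X-Y=\mu_0F(x)+\int_{1/2\le|y|\le3l}\Omega(y)F(x-y)\,|y|^{-n}\,dy .$$
It follows that $\|X-Y\|\le Cw(1+\log l)$. Q.E.D.

The next three lemmas construct a product close to the segment $[0,1]I$. We identify $\mathbb R^{2m}$ with $\mathbb C^m$. For $\beta\in\{0,1\}$ and a real positive definite $m\times m$ matrix $S$, put
$$\pi_\pm^S(u,w)=u^*Su-\beta\,w^*Sw\pm2\operatorname{Im}(u^*Sw).$$

**LEMMA 3.4.** *Let $g(\zeta)=\sum_{k\ge1}c_k\zeta^k$ have real coefficients and satisfy $2|\operatorname{Im}g|\le1-\beta|g|^2$ for $|\zeta|<1$. For $N\ge2$ set*
$$g_N(t)=\sum_{k<N}(1-k/N)c_kt^k .$$
*Let $\mathcal G$ be an $l$-product of $m\times m$ matrices that carries $tI$ $(|t|\le r)$. Then there is an $N(l+2)$-product $\mathcal R$ of real $2m\times2m$ matrices with the following properties.*

(a) *$\mathcal R$ carries $g_N(t)I$ $(|t|\le r)$.*

(b) *If $\mathcal G$ consists of $S$-contractions, then $\pi^S_\pm(u,Mu)\ge0$ for all $u$ and all $M\in\mathcal R$.*

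(c) *If $\beta=0$ and $\mathcal G$ consists of $I$-contractions, then $\|M\|\le\pi^{-1}\log N+2$ for all $M\in\mathcal R$.*

*Proof. Step 1.* For $s=(s_1,\dots,s_j)\in(\mathbb C^m)^j$, set
$$w_i(s)=\sum_{k<i}c_{i-k}s_k,\qquad P^S_{j,\pm}(s)=\sum_{i\le j}\pi^S_\pm(s_i,w_i(s)),$$
with $s_k=0$ for $k>j$.

First let $m=1$ and $S=1$, and put $s(\zeta)=\sum s_i\zeta^i$. The $w_i(s)$ are the coefficients of $g(\zeta)s(\zeta)$, and $\pi^1_\pm(s(\zeta),g(\zeta)s(\zeta))\ge0$ by hypothesis. Parseval's formula on $|\zeta|=\varrho<1$ gives $\sum_i\varrho^{2i}\pi^1_\pm(s_i,w_i(s))\ge0$. The terms with $i>j$ are nonpositive. Dropping them and letting $\varrho\to1$, we obtain $P^1_{j,\pm}\ge0$.

Two nonnegative real quadratic forms can be diagonalized simultaneously: split off the kernel of their sum, and use the sum as an inner product on a complement. Thus there are real linear coordinates $\xi_1,\dots,\xi_{2j}$ on $\mathbb C^j$ in which $P^1_{j,\pm}=\sum_ka_k^\pm\xi_k^2$, with $a_k^\pm\ge0$.

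For general $m$, apply $\xi_k$ to each of the $m$ components of $s$ to obtain $\xi_k(s)\in\mathbb R^m$. Writing $S$ as a sum of real matrices $bb^T$, we find
$$P^S_{j,\pm}(s)=\sum_ka_k^\pm\,\xi_k(s)^TS\,\xi_k(s).\tag{3}$$

*Step 2.* Let $\Theta_j$ be any real linear map of $(\mathbb C^m)^j$ that replaces each $\xi_k(s)$ by $G_{jk}\xi_k(s)$, where the $G_{jk}\in\mathcal G$ are chosen independently. Starting with the empty sequence $s^0$, define
$$w^j=w_j(s^{j-1}),\qquad s^j=\Theta_j(s^{j-1},u),\qquad Mu=\frac1N\sum_{j=1}^Nw^j .$$
Let $\mathcal R$ be the set of all the resulting matrices $M$. Stage $j$ updates $u$, $s$, and the partial sum of the $w^i$ by a fixed linear map, an element of $I\oplus\mathcal G\oplus\cdots\oplus\mathcal G\oplus I$, and another fixed linear map. Hence $\mathcal R$ is an $N(l+2)$-product.

If all $G_{jk}=tI$, then $s_k^j=t^{j-k+1}u$ and $w^j=\sum_{k<j}c_kt^ku$. This proves (a).

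If $\mathcal G$ consists of $S$-contractions, then (3) gives, for both signs,
$$0\le P^S_{j,\pm}(s^j)\le P^S_{j,\pm}(s^{j-1},u)=P^S_{j-1,\pm}(s^{j-1})+\pi^S_\pm(u,w^j).$$
Therefore $\sum_j\pi^S_\pm(u,w^j)\ge0$. Since $\pi_\pm^S(u,\cdot)$ is concave, (b) follows.

*Step 3.* Let $\beta=0$ and $S=I$, and let $\mathcal J$ be the real matrix of multiplication by $i$. In real terms, $\pi^I_\pm(u,w)=|u|^2\pm2(\mathcal Ju)^Tw$.

Regard all the spaces above as real, complexify them, and extend the quadratic forms to Hermitian forms. Replace each $G_{jk}$ by $zG_{jk}$, where $|z|\le1$. Then $M$ becomes a matrix polynomial $M(z)$ of degree less than $N$, with $M(0)=0$ and $M(1)=M$. The inequalities of Step 2 remain valid. They say that the Hermitian part $H(z)$ of $\mathcal J^TM(z)$ has norm at most $\frac12$.

Up to a factor $i$, the skew-Hermitian part of $\mathcal J^TM(1)$ equals $(2\pi)^{-1}\int_{-\pi}^\pi H(e^{i\theta})D_N(\theta)\,d\theta$, where
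$$D_N(\theta)=2\sum_{k=1}^{N-1}\sin k\theta+\sin N\theta=(1-\cos N\theta)\cot(\theta/2).$$
Since $D_N$ is odd and nonnegative on $(0,\pi)$,
$$\|M\|\le\frac12+\frac1{2\pi}\int_0^\pi D_N\le\frac12+\frac2\pi\sum_{k\le N,\ k\text{ odd}}\frac1k\le\frac{\log N}\pi+2 .$$
Q.E.D.

In both applications of this lemma, $g$ is odd, $c_k\ge0$, and $c_1>0$. Then $g_N$ is odd and strictly increasing, so $\mathcal R$ carries $tI$ for $|t|\le g_N(r)$. Termwise comparison also gives
$$g_N(r)\ge g(r)-g'(r)/N\qquad(0\le r<1).\tag{4}$$

**LEMMA 3.5.** *Let $m$ be a power of $2$. There are $\kappa\in(0,1)$ and $p>0$ such that, for every $\eta\in(0,\frac12]$, some $l$-product of $m\times m$ matrices with $l\le\eta^{-p}$ carries $tI$ $(|t|\le1-\eta)$ and consists of $S$-contractions for every symmetric $S$ with $\|S-I\|\le\kappa$.*

*Proof.* For $m=1$ take $[-1,1]$. To pass from $m$ to $2m$, use Lemma 3.4 with $\beta=1$ and
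$$g(\zeta)=\frac{1-\sqrt{1-\zeta^2}}{\zeta},\qquad\text{so that}\qquad\frac{1+g}{1-g}=\sqrt{\frac{1+\zeta}{1-\zeta}} .$$
The last expression has argument between $-\pi/4$ and $\pi/4$, which gives $2|\operatorname{Im}g|\le1-|g|^2$. We have $1-g(r)\le2\sqrt{1-r}$, and $g'(r)\le1/(1-r)$ because $\sum c_k=1$.

Take $r=1-\eta^2/16$ and $N=\lceil32\eta^{-3}\rceil$, and let $\mathcal G$ be given by the induction hypothesis with $\eta^2/16$ in place of $\eta$. By (4), $g_N(r)\ge1-\eta$. The number of factors is bounded by a power of $1/\eta$.

It remains to check the contraction property. Let $M\in\mathcal R$ and $w=Mu$. For real symmetric $S$ put
$$b(S)=(u-w)^*S(u+w)=u^*Su-w^*Sw+2i\operatorname{Im}(u^*Sw).$$
By Lemma 3.4(b), $|b(S)|\le\sqrt2\operatorname{Re}b(S)$ when $\|S-I\|\le\kappa$. Apply this to $S=I\pm\kappa E$, where $E$ is real symmetric and $\|E\|\le1$. Since $b$ is linear,
$$\kappa\,|b(E)|\le\sqrt2\,(|u|^2-|w|^2).$$

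If $x,y\in\mathbb C^m$ are nonzero, then $x^*Ey\neq0$ for some $E=aa^T$ with $a$ real, because a product of nonzero linear forms in $a$ is nonzero. By compactness, $\max_{\|E\|\le1}|x^*Ey|\ge c|x||y|$. Consequently, for some $\kappa'\in(0,1)$ depending only on $m$,
$$\kappa'\,|u-w|\,|u+w|\le|u|^2-|w|^2 .$$
Now view $u$ and $w$ in $\mathbb R^{2m}$. For symmetric $S'$ with $\|S'-I\|\le\kappa'$, this inequality gives
$$u^TS'u-w^TS'w=(u-w)^TS'(u+w)\ge0 .$$
Q.E.D.

**LEMMA 3.6.** *For every $m$ there is a constant $C$ such that, for $0<\epsilon\le1$, some $l$-product $\mathcal T$ of $m\times m$ matrices with $l\le e^{C/\epsilon}$ carries $tI$ $(0\le t\le1)$ and satisfies $e(\mathcal T,[0,1]I)\le\epsilon$.*

*Proof.* By passing to a principal submatrix, it suffices to treat size $2m$ with $m$ a power of $2$. Apply Lemma 3.4 with $\beta=0$ and
$$g(\zeta)=\frac1\pi\log\frac{1+\zeta}{1-\zeta},$$
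taking $\mathcal G$ from Lemma 3.5 with $\eta=1/N$. By (4), $b=g_N(1-1/N)\ge\pi^{-1}\log N-1$. The product $\mathcal R$ has at most $N^C$ factors and carries $tI$ for $|t|\le b$. By Lemma 3.4(c), its elements have norm at most $b+3$.

Lemma 3.4(b), with $S=I\pm\kappa E$, shows that the seminorm
$$M\mapsto\max\{|\operatorname{Im}(u^*EMu)|\ :\ |u|\le1,\ E\text{ real symmetric},\ \|E\|\le1\}$$
is at most $1/(2\kappa)$ on $\mathcal R$.

We claim that this seminorm vanishes only on $\mathbb RI$. Suppose it vanishes at $M$. Write $u=x+iy$ and $Mu=x'+iy'$, and take $E=aa^T$ with $a\ne0$. Then
$$(a^Tx)(a^Ty')=(a^Ty)(a^Tx')$$
as polynomials in $(x,y)$. Unique factorization gives $a^TMu=t_a\,a^Tu$ for a real $t_a$. By linearity in $a$, the number $t_a$ is independent of $a$. This proves the claim.

It follows that $\mathcal R$ lies within a constant distance of $\mathbb RI$. In view of the norm bound, $e(\mathcal R,[-b,b]I)\le C$, with $C$ independent of $N$. Set $\mathcal T=\frac12I+\frac1{2b}\mathcal R$, which needs two more factors, and take $\log N$ to be a sufficiently large multiple of $1/\epsilon$. Q.E.D.

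**3.7. Proof of Theorem 2.3.** Let $d=\operatorname{diam}K>0$ and $0<\epsilon\le1$. We construct an $l$-product $\mathcal R$, carrying a function $A$ on $K$, such that
$$l\le e^{C/\epsilon},\qquad e(\mathcal R,K)\le Cd\epsilon,\qquad\|A(M)-M\|\le Cd\epsilon\quad(M\in K).\tag{5}$$
This proves the theorem for large $l$. For bounded $l$, a single point of $K$ suffices.

Enclose $K$ in a cube of side $d$ in $\mathbb R^q$, where $q=mn$. Bisect repeatedly, cycling through the coordinates, and retain the closed cells that meet $K$. A cell of generation $k$ has diameter at most $d_k=2\sqrt q\,2^{-k/q}d$. Stop at generation $D=q\lceil\log_2(1/\epsilon)\rceil$.

For a terminal cell $Q$, let $\mathcal R_Q=\{M_Q\}$ with $M_Q\in K\cap Q$. A cell with one retained half inherits the product of that half. For a cell with two retained halves $Q',Q''$, let
$$\mathcal R_Q=\{M'+T(M''-M')\mid M'\in\mathcal R_{Q'},\ M''\in\mathcal R_{Q''},\ T\in\mathcal T\},$$
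with $\mathcal T$ from Lemma 3.6. This set is the product
$$(I\ \ I)\,(I\oplus\mathcal T)\begin{pmatrix}I&0\\-I&I\end{pmatrix}(\mathcal R_{Q'}\oplus\mathcal R_{Q''})\begin{pmatrix}I\\I\end{pmatrix}.$$
Let $\mathcal R$ be the product attached to the initial cube. It has at most $D(e^{C/\epsilon}+3)+1$ factors.

Let $\varepsilon_k$ be the largest value of $e(\mathcal R_Q,K\cap Q)$ in generation $k$. Then $\varepsilon_D=0$ and, by convexity,
$$\varepsilon_k\le\varepsilon_{k+1}+\epsilon(d_k+2\varepsilon_{k+1}).$$
Hence $\varepsilon_0\le(1+2\epsilon)^D\epsilon\sum_kd_k\le Cd\epsilon$.

Finally, take a partition of unity on $K$ subordinate to the balls of radius $2d_D$ about the points $M_Q$, and mix it with a small multiple of the uniform weights. This gives strictly positive continuous weights $\mu_Q$ such that $A(M)=\sum\mu_Q(M)M_Q$ is within $3d_D$ of $M$. At each cell with two retained halves choose $T=tI$, where $t$ is the fraction of its weight that belongs to $Q''$. These choices are continuous in $M$ and produce $A(M)$. Q.E.D.

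**3.8. Proof of Theorem 2.4.** The representation with one factor gives $E_l\le E_1\le\sqrt{mn}\,d$. We may therefore assume that $d>0$ and, in (2) and (3), that $l$ is large. We take $v=0$ and extend $\phi$ to a Lipschitz-continuous map on $\mathbb R^n$.

*Step 1.* Under the hypothesis of (1), $\Pi K$ is a point. By Lemma 3.2 and Theorem 2.2, every container $\Lambda$ with $l$ factors satisfies
$$d\le\operatorname{diam}\Lambda\le C(1+\log l)\operatorname{diam}\Pi\Lambda\le C(1+\log l)\,e(\Lambda,K).$$
This proves (1).

*Step 2.* Let $\phi$ be slowly varying, and let $\mathcal R=B_1\cdots B_l$ and $A=X_1\cdots X_l$ be as in (5). For $s$ below a sufficiently negative $s_0$, let $M(s)$ be the point of $K$ nearest to $D\phi(e^se_1)$ in the Frobenius norm. Extend $M$ by a constant for $s\geq s_0$. Then $D\phi(x)-M(\log|x|)\to0$ as $x\to0$. Also $M(s+\tau)-M(s)\to0$ as $s\to-\infty$, uniformly for bounded $\tau$.

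Put
$$Y_i(s)=\int_0^1X_i(M(s+\tau))\,d\tau\in B_i .$$
The derivative $Y_i'$ is bounded. By uniform continuity of $X_i$, both $Y_i'(s)$ and $Y_i(s)-X_i(M(s))$ tend to $0$ as $s\to-\infty$. Hence the maps
$$\psi_i(x,z)=\big(x,\ Y_i(\log|(x,z)|)\,z\big),\qquad\psi_i(0,0)=0,$$
are Lipschitz-continuous, and $D\psi_i=I\oplus Y_i(\log|(x,z)|)+o(1)$ near the origin. In particular, $\Delta\psi_i(0)\subset I\oplus B_i$.

Write $\psi_1\circ\cdots\circ\psi_l(x,x)=(x,\chi(x))$. All intermediate points have norms between $|x|$ and a fixed multiple of $|x|$, so
$$D\chi(x)=A(M(\log|x|))+o(1).$$
By (5), the entries of $\Delta(\phi-\chi)(0)$ are bounded by $Cd\epsilon$.

Represent $\phi$ by $x\mapsto(x,x)$, followed by the $\psi_i$, followed by $(x,z)\mapsto z+(\phi-\chi)(x)$. This representation has $l+2$ factors, and its container lies in $\mathcal R+\Delta(\phi-\chi)(0)$. The container is thus within $Cd\epsilon$ of $K$, which proves (2).

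*Step 3.* Let $m=1$. By scaling we may assume $d=1$. Let $0<\epsilon\le1$, and let $K_r$ denote the closed $r$-neighborhood of $K$. Choose a ball $W$ about $0$ on which $\partial\phi\subset K_\epsilon$, and an $\epsilon$-net $q_1,\dots,q_N$ in $K_{3\epsilon}$ with $N\le C\epsilon^{-n}$. Put
$$\alpha=\frac{\epsilon}{5N^2},\qquad\beta=\frac1N,\qquad\sigma(y)=\sum_{i=1}^N\max(\alpha y^i,\beta y^i),\qquad\eta(x,s)=(q_ix-s)_{i\le N}.$$

For $x,x'\in W$ and $u=x-x'$, the mean value theorem [2] gives $\phi(x)-\phi(x')=pu$ with $p\in K_\epsilon$. The numbers $(q_i-p)u$ are all at least $-5|u|$, and one of them is at least $\epsilon|u|$. Therefore
$$\sigma\big(\eta(x,\phi(x))-\eta(x',\phi(x'))\big)\ge(\beta\epsilon-5N\alpha)|u|=0 .$$
It follows that the function
$$G(y)=\inf_{x'\in W}\sigma\big(y-\eta(x',\phi(x'))\big)$$
vanishes at $\eta(x,\phi(x))$ for $x\in W$. Since $G(y)-G(y')\le\sigma(y-y')$, its coordinate difference quotients lie in $[\alpha,\beta]$.

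The map $\Psi(x,s)=(x,s+G(\eta(x,s)))$ fixes the graph of $\phi$ over $W$. Factor it as $(x,s)\mapsto(x,s,\eta(x,s))$ followed by $(x,s,y)\mapsto(x,s+G(y))$. Multiplication by elements of the two boxes takes a matrix $\binom Ip$ to $\binom I{p'}$, where
$$p'=p+\sum_i\theta_i(q_i-p),\qquad\theta_i\in[\alpha,\beta].$$
Since $N\alpha\le\sum\theta_i\le1$, we have $d(p',K_{3\epsilon})\le(1-N\alpha)\,d(p,K_{3\epsilon})$.

Now start with $x\mapsto(x,\phi(x))$ and apply $\Psi$ a total of $j=\lceil(N\alpha)^{-1}\log(\sqrt n/\epsilon)\rceil$ times. Finish with $(x,s)\mapsto s+r(x)$, where $r$ is chosen to make the composition equal to $\phi$. The function $r$ vanishes on $W$. The initial $p$ is within $\sqrt n$ of $K$, so the container lies in $K_{4\epsilon}$. There are $2j+2\le C\epsilon^{-n-2}$ factors, which proves (3). Q.E.D.

*Remark.* Exponential growth also occurs for piecewise linear maps. Let $J_0$ be rotation of the plane by a right angle. Assign the value $(2j/N-1)J_0x$ to each vertex $x$ of the square $2^{-j}[-1,1]^2$, for $0\le j\le N$. Interpolate linearly on similar triangulations of the rings, and use $J_0x$ inside and $-J_0x$ outside. The resulting map $g$ has $Dg$ within $C/N$ of $[-1,1]J_0$.

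Let $\phi(x,r)=rg(x/r)$ for $r>0$ and $\phi(x,r)=-J_0x$ for $r\le0$. This map has $O(N)$ linear pieces. Delete the last column from any of its containers at $0$, and apply Lemma 3.2 and Theorem 2.2 with $\mathcal S=\mathbb RJ_0$. We find that $E_l(\phi,0)\le1/N$ requires $1+\log l\ge cN$.

**3.9. Proof of Theorem 2.5.** *Step 1.* With $y(0)=0$ and $u\equiv-1$, we reach $y(10)=-e_2$. This trajectory is admissible and has cost $-1$, so $\bar y$ is not optimal.

Represent $h^0$ by itself, and $h^1$ by $y\mapsto(y,\max(y^2,0))$ followed by a linear map. Their containers are their generalized Jacobians, and they give
$$k(10)=\lambda^1k_++\lambda^2k_-+\big(\lambda_0+\theta\lambda^1+(1-\theta)\lambda^2\big)e_2,\qquad0\le\theta\le1 .$$

For $t<9$, the map $f(t,\cdot,u)$ is slowly varying at $0$, with generalized Jacobian $[-1,1]J$. By Theorem 2.4(2), it has a representation with at most $e^{C/\delta}$ factors whose container is within $\epsilon=\delta/100$ of that segment. Truncating the coordinates at a high level makes the factors bounded, as [13] requires, without changing the composition on $V$ or the container. For $t\ge9$, replace the outermost factor by the constant $ue_2$. The container is then $\{0\}$.

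Suppose that (W) holds. On $[9,10]$ the function $k$ is constant. Its second coordinate is zero, since otherwise the minimizing $u$ would be unique and nonzero. Hence $\lambda_0=0$, and exactly one of $\lambda^1,\lambda^2$ is positive. After scaling, $k(9)=k_+$ or $k(9)=k_-$.

On $[0,9]$ we have $\dot k=-(sJ+E)^Tk$ with $s$ real and $\|E\|\le\epsilon$. Thus $|k|^2\le\frac{13}4e^{18\epsilon}\le4$. Let $Q=\operatorname{diag}(1,1,-1)$. The term $sJ$ does not affect $k^TQk$, which vanishes at $t=0$. Therefore
$$\delta\le|(1\pm\delta)^2-1|=|k(9)^TQk(9)|\le72\epsilon,$$
a contradiction. This proves (3). The same argument with $\epsilon=0$ proves (1).

*Step 2.* Now consider arbitrary representations, that of $f$ having $l$ factors. Put $L=1+\log l$ and $\mathcal K(t)=\operatorname{co}\Lambda f(t,0,0)$. By Lemma 3.2, $\mathcal K(t)\supset[-1,1]J$ for $t<9$, and $0\in\mathcal K(t)$ for all $t$.

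The endpoints of the intervals in each box are obtained by countable suprema and infima of measurable functions of $t$. By multilinearity, $\mathcal K(t)$ is therefore the convex hull of finitely many measurable matrix functions, namely the products of vertices of the boxes.

For $|i|\le2$, let $\alpha_i=2\pi i/5$, $z_i=(\cos\alpha_i,\sin\alpha_i,1)^T$, and $\nu_i(M)=z_i^TMQz_i$. The common kernel $\mathcal S$ of the five functionals $\nu_i$ is elliptic. Indeed, if $ab^T\in\mathcal S$, then either $a$ or $Qb$ is orthogonal to three of the $z_i$, and any three of these vectors are independent.

Let $t<9$ and $d(t)=\operatorname{diam}\mathcal K(t)\ge2$. By Theorem 2.2, some product of vertices $M$ has $\max_i|\nu_i(M)|\ge c_1d(t)/L$, where $c_1>0$ is absolute. Take the first such product and divide it by $d(t)$. Since $0\in\mathcal K(t)$, we obtain a measurable function $N$ with
$$N(t)\in\mathcal K(t),\qquad\|N(t)\|\le1,\qquad\max_i|\nu_i(N(t))|\ge c_1/L .$$
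Hence there are an index $i$, a sign $\sigma$, and a measurable set $F\subset[4,5]$ of measure at least $1/10$ on which
$$-\sigma\,\nu_i(N(t))\ge c_1/L.\tag{6}$$

*Step 3.* Write $k=k^3(\rho\cos\alpha,\rho\sin\alpha,1)^T$, with $k^3>0$ and $\frac12\le\rho\le\frac32$. The equation $\dot k=-M^Tk$ becomes
$$\dot\rho=R(M,\rho,\alpha),\qquad\dot\alpha=\Theta(M,\rho,\alpha),$$
together with a scalar linear equation for $k^3$. The functions $R$ and $\Theta$ are smooth, and linear in $M$. For $M=J$ they equal $0$ and $1$, respectively. Differentiating $k^TQk$ shows that $R(M,1,\alpha_i)=-\nu_i(M)$.

Let $C_0\ge1$ bound $|\Theta|$ and $|\partial R/\partial\rho|$ for $\|M\|\le1$, and suppose that
$$\delta\le\frac{c_1}{40\,C_0L}.\tag{7}$$
We shall choose $M(t)\in\mathcal K(t)$ so as to steer $k(0)=(1,0,1)^T$ to a positive multiple of $k_\sigma$.

On $[0,4]$ use $M=(\alpha_i/4)J$, which leads to $\rho=1$ and $\alpha=\alpha_i$. On $[4,5]$, until $|\rho-1|$ first reaches $\delta$, use
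$$M(t)=\frac{N(t)-\Theta(N(t),\rho(t),\alpha_i)\,J}{2C_0}\quad\text{for }t\in F,$$
and use $M(t)=0$ at all other times of $[4,5]$. These matrices belong to $\mathcal K(t)$ by convexity. They keep $\alpha=\alpha_i$, while $\rho$ solves a scalar Carathéodory equation. By (6) and (7), for $t\in F$ before the stopping time,
$$\sigma\dot\rho=\frac{\sigma R(N(t),\rho,\alpha_i)}{2C_0}\ge\frac{c_1/L-C_0\delta}{2C_0}\ge\frac{c_1}{4C_0L}\ge10\,\delta .$$
Thus $\rho(5)=1+\sigma\delta$. On $[5,9]$ use $M=-(\alpha_i/4)J$, and on $[9,10]$ use $M=0$. After scaling, $k=k_\sigma$ on $[9,10]$.

*Step 4.* The first component of $h^1$ has derivative $k_+^T$ on $\{y^2<0\}$, and the second has derivative $k_-^T$ on $\{y^2>0\}$. By Lemma 3.2, there are a coordinate vector $\lambda$ and $H^1\in\Lambda h^1(0)$ with $\lambda^TH^1=k_\sigma^T$.

Take $\lambda_0=0$ and any $H^0\in\Lambda h^0(0)$, and let $Z$ solve $\dot Z=-ZM$ with $Z(10)=I$. Then $k^T=\lambda^TH^1Z$. Since $k(t)\cdot f(t,0,u)=0$ for all $t$ and $u$, the value $u=0$ is always minimizing, and (W) holds.

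Hence $\bar y$ can be excluded only if (7) fails, that is, only if $1+\log l>c_1/(40C_0\delta)$. This proves (2). Q.E.D.
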